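# Short Walks Suffice: Identifying a Graph without Covering It

Claude

*Autonomous unpublished manuscript*

## Abstract

Drop the requirement that a random walk cover the graph. Wang and Cho argue that their *random walk with unifying memory* (RUM) network distinguishes non-isomorphic connected graphs, given the Reconstruction Conjecture and long enough walks. The known quantitative guarantees use walks of length at least linear in the number of nodes $n$. We bound the length, unconditionally, by the *locating number* $k$: the fewest nodes whose adjacencies tell all other nodes apart. For every connected graph, $k^2\,\mathrm{polylog}\,n$ steps let RUM distinguish it from all other connected graphs. If the degrees are within a constant factor of one another, or are among the node features, $k\,\mathrm{polylog}\,n$ steps suffice, and this is optimal up to logarithms. The length is thus polylogarithmic whenever $k$ is, and $\tilde O(\sqrt n)$ for every primitive strongly regular graph.

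## 1 Introduction: Walk length in RUM

RUM [1] represents a graph by summing a learned function over random walks. The function reads the features along a walk and which steps return to the same node. Theorem 4 of [1] states that this representation separates non-isomorphic connected graphs once the walks are long enough, assuming the Reconstruction Conjecture [2]. The result of Micali and Zhu [3] already removes the conjecture, with walks of length $O(|\mathcal E|)$. Three obstacles stand in the way of much shorter walks.

**Coverage.** The usual argument reads the graph off a walk that traverses every edge. A walk of length $o(n)$ misses almost every node.

**Summation.** A few well-chosen nodes may give every other node a unique address. RUM cannot choose these nodes. It sums over all choices, and differences between the terms may cancel.

**Hidden degrees.** Each term is weighted by inverse degrees that the walk does not report.

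**Main contributions: Exact identification from short walks.** We show that walks of length $\tilde O(k\min\{k,\kappa\})$ identify a graph (Theorem 5). Here $\kappa$ measures the spread of the degrees that the features leave undetermined, and $\tilde O$ hides powers of $\log n$. The parameters refer to one graph only, and its competitor is arbitrary. A lower bound matches this up to logarithms when $\kappa$ is bounded (Theorem 8). We also show that a connected graph is determined by its induced subgraphs on $O(k\log^3 n)$ nodes (Theorem 7).

| Graphs | Length from [3] | This paper |
|---|---|---|
| Any connected graph | $O(\lvert\mathcal E\rvert)$ | $\tilde O(k^2)$ |
| Bounded degree ratio, or degrees as features | $O(\lvert\mathcal E\rvert)$ | $\tilde O(k)$, optimal |
| Primitive strongly regular graphs | between $n^{3/2}$ and $n^2$ | $O(\sqrt n\log^5 n)$ |
| Paley graphs | $n^2$ | $O(\log^5 n)$ |

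## 2 Related works: ways to identify a graph

**Walk-based models.** Micali and Zhu [3], the closest predecessor, recover a ball with $m$ edges from the law of anonymous walks of length $O(m)$. Kim et al. [4] obtain universality from walks as long as a cover time, and Chen et al. [5] obtain injectivity at length $4n^3$. Tichelman et al. [6] use length $n$ in a multi-layer model whose walks communicate through node states. Some of these results concern finitely many sampled walks. Ours, like the theorem of [1], concerns the exact expectation.

**Individualization.** Babai [7] showed that a primitive strongly regular graph has a locating set of size $O(\sqrt n\log n)$. Dahan et al. [8] use small sets of nodes in a similar way for approximate isomorphism. The Weisfeiler–Leman test exploits a locating set directly, because it refines each tuple separately. Subgraph counts are only as strong as its initial coloring [9], and so face the summation obstacle.

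**Reconstruction from small subgraphs.** In general, the induced subgraphs on $cn$ nodes do not determine a graph, for any $c<1$ (Nýdl; see [10]). West and Zhu [11] reconstruct strongly regular graphs from their subgraphs on $n-2$ nodes. For primitive ones, Theorem 7 lowers this to $O(\sqrt n\log^4 n)$.

**Borrowed techniques.** Halving a set of candidates is familiar from witness sets [12] and is related to Müller's edge-reconstruction bound [13]. Lemma 10 is a known interpolation bound (see [14]). The truncated series in Lemma 11 follows the idea of Sherstov's robust polynomials [15]. Our lower bound starts from the standard pair $C_{2m}$, $2C_m$ [16] and moves a twist as in [17].

## 3 Architecture: what a walk records

**Random walks.** Let $A$ be the adjacency matrix and $d_v$ the degree of $v$. An $l$-step walk $w=(v_0,\dots,v_l)$ has weight $p(w)=\prod_{i<l}1/d_{v_i}$. We write
$$y_{uv}=\frac{A_{uv}}{d_ud_v}$$
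for the weight of crossing from $u$ to $v$ and back.

**Graph representation.** The semantic trajectory $\omega_x(w)$ lists the features along $w$. The anonymous experiment $\omega_u(w)$ numbers its nodes in order of first appearance. RUM computes
$$\Psi(G)=\sum_{|w|=l}p(w)\,h\big(\omega_x(w),\omega_u(w)\big),$$
where $h$ is a neural network. We use this model unchanged.

**Indistinguishability.** Write $G\sim_l H$ if $\Psi(G)=\Psi(H)$ for every function $h$. Taking $h=1$ shows that $G$ and $H$ then have the same number of nodes. Letting $h$ ignore the last steps shows that $G\sim_{l'}H$ for all $l'\le l$.

## 4 Theory: RUM needs only short walks

**Assumption 1.** As in [1], the networks are universal, so RUM can distinguish $G$ from $H$ exactly when $G\not\sim_l H$.

**Assumption 2.** Graphs are simple, undirected and connected, with $n\ge2$ nodes. Node features are arbitrary and may be constant. Isomorphisms preserve features.

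Throughout, $L=\lceil\log_2 n\rceil$, and all implied constants are absolute.

### 4.1 RUM identifies a graph without covering it

**Definition 3.** A set $B$ of nodes is *locating* if the sets $N(v)\cap B$, for $v\notin B$, are distinct. We use three parameters of $G$.

- $k$ is the least size of a locating set.
- $\delta=\min_{u\ne v}|N(u)\triangle N(v)|$.
- $\kappa$ is the least integer such that, for each pair of feature values, some polynomial $\pi$ of degree at most $\kappa$ has $\pi(0)=1$ and $|\pi(y_{uv})|\le 1/4$ on all edges $uv$ with those features.

**Remark 4 (Size of the parameters).** If the features determine the degree, as in any regular graph, then $\kappa=1$. In general $\kappa\le\lceil 2d_{\max}/d_{\min}\rceil$. To see this, rescale the Chebyshev polynomial $T_j$ to $[d_{\max}^{-2},d_{\min}^{-2}]$ and use $T_j(1+x)\ge1+j^2x$ for $x\ge0$. If $\delta\ge1$, then $k\le\lceil(2n/\delta)\ln n\rceil$, because that many random nodes fail to separate a given pair with probability at most $n^{-2}$, as in [7].

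**Theorem 5 (RUM identifies graphs with short walks).** *There is an absolute constant $C$ such that RUM with $l$-step walks can distinguish $G$ from every graph not isomorphic to $G$, provided that*
$$l\ \ge\ C\min\{\kappa kL^4,\ k^2L^{10}\}.$$

The proof (Appendix §A.4 and §A.5) starts from a small induced subgraph of $G$ *all* of whose copies are locating. Relative to any copy, every edge has a unique description. Testing whether a description occurs then narrows the copies down until only one isomorphism class contributes to the sum. For the first bound, we cancel the degree weights by polynomial approximation. For the second, we keep the weights and control them with a potential function.

**Corollary 5.1 (Sublinear and polylogarithmic walks).** *The following lengths suffice to identify $G$:*

1. *$\mathrm{polylog}\,n$, for every graph with $k\le\mathrm{polylog}\,n$, whatever its degrees;*
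2. *$O((n/\delta)L^5)$, if $\delta\ge1$ and $\kappa=O(1)$;*
3. *$O(\sqrt n\,L^5)$, for every primitive strongly regular graph.*

The second item uses Remark 4, and the third uses Babai's bound $k=O(\sqrt n\log n)$.

### 4.2 A small subgraph certifies that it is locating

The *pattern* of a tuple of nodes records their features, which entries are equal, and which are adjacent. A tuple with pattern $Q$ is a *realization* of $Q$. We designate the first $r$ entries of a tuple $s$ as *pins*, and define the *type* of a node $u$ by
$$\tau_s(u)=\big(A_{us_i},\ \mathbb 1[u=s_i]\big)_{i\le r}\in\{0,1\}^{2r}.$$
The pins form a locating set exactly when all types are distinct.

An arbitrary locating set may have many look-alikes that locate almost nothing. The next lemma eliminates them.

**Lemma 6 (Every copy locates).** *Some pattern $Q$ realized in $G$, with $O(kL^3)$ positions and $r\le kL$ pins, has two properties. In every realization of $Q$ in $G$, the $n$ nodes have distinct types. At most $2n$ types occur over all these realizations.*

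**Theorem 7 (Small subgraphs determine the graph).** *There is $K=O(kL^3)$ such that the following holds. If $H$ has $n$ nodes and every pattern with at most $K$ positions has equally many realizations in $G$ and $H$, then $G\cong H$. In particular, $G$ is determined by $n$ and the multiset of its induced subgraphs on $\min\{K,n\}$ nodes.*

### 4.3 The walks cannot be much shorter

**Theorem 8 (Lower bound).** *Let $m\ge11$ and let $b\equiv1\pmod 4$ be prime. There are non-isomorphic, connected, regular, featureless graphs $G,H$ on $n=2mb$ nodes with*
$$G\sim_{m-2}H,\qquad \delta(G)=n/m,\qquad k(G)\le 2m+O(\log b).$$

So more than $n/\delta-2$ steps can be necessary. When $m\ge\log b$, this is $\Omega(k)$ steps. Both $\tilde O(n/\delta)$ and $\tilde O(k)$ are therefore optimal up to logarithms, at every scale from polylogarithmic to linear.

## 5 Conclusions

The walk length that RUM needs is bounded by a polynomial in the locating number and $\log n$. When the degrees are comparable or visible, the dependence on the locating number is linear, and this is the best possible.

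**Limitations.** *Sampling.* The theorem concerns the exact value of $\Psi$, and observing the difference may take very many sampled walks. *Sparse graphs.* Graphs of bounded degree have $k=\Theta(n)$, and for them the bound of [3] is better. *Constants.* We have not optimized the constants or the powers of $L$.

**Future directions.** We do not know whether $\tilde O(k)$ steps suffice for featureless graphs with arbitrary degrees. Our bounds leave a gap between $k$ and $k^2$ in that case.

## Appendix A. Deferred mathematical arguments

### A.1 Two tools

For a tuple $s$ and a pair $f=\{i,j\}$ of positions, write $A_f=A_{s_is_j}$ and $y_f=y_{s_is_j}$. A monomial in the $y_f$ corresponds to a multigraph on the positions. Call a function of $s$ *visible* if it depends only on the features of the entries and the equalities among them.

**Lemma 9 (What walks measure).** *Let $G\sim_lH$, let $M$ be a connected multigraph on the positions with at most $l/2$ edges, and let $g$ be visible. Then $\sum_s g(s)\prod_{f\in M}y_f$ is the same for $G$ and $H$.*

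*Proof.* Double every edge of $M$ and take an Euler circuit $i_0,\dots,i_t$, where $t\le l$. It leaves position $i$ exactly $\deg_M(i)$ times. Hence $(s_{i_0},\dots,s_{i_t})$ is a walk of weight $\prod_f y_f$ if this product is nonzero, and is not a walk otherwise. The sequence determines $s$. The pair $(\omega_x,\omega_u)$ shows whether a walk has this form and, if it does, gives $g(s)$. So the sum equals $\Psi$ at length $t$ for a suitable $h$. ∎

**Lemma 10 (Interpolation).** *Every real function $F$ on a set of $N\ge1$ points of $\{0,1\}^t$ agrees there with a polynomial of degree at most $\log_2N$.*

*Proof.* Induct on $t$, the case $t=0$ being trivial. Delete the last coordinate. At most $N/2$ projected points have two preimages. Interpolate $F(\cdot,1)-F(\cdot,0)$ on them by a polynomial $P$ of degree at most $\log_2N-1$, or take $P=0$ if there are none. Then $F-x_tP$ depends only on the projection, and induction applies again. ∎

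### A.2 Proof of Lemma 6

A *demand* on a tuple of pins requires that a given type, relative to a given initial segment of the pins, occur at least once, or at least twice. We grow a list of demands and the number $r$ of pins. Let $S$ be the set of all $r$-tuples of $G$ meeting the demands. It will stay nonempty.

We also maintain a set $O$ of types such that no type outside $O$ is repeated for any $s\in S$. Let $m$ be the maximum, over $s\in S$, of the number of nodes with type in $O$. Initially $r=0$, the set $O$ consists of the empty type, and $m=n$. While $m\ge2$, perform the following round.

**Step 1: add pins.** Choose a tuple attaining $m$ and append a locating set of size $k$ to it. Call the result $s^*$. Replace $S$ by $S\times V(G)^k$. Call a node *open* if its type relative to the old pins lies in $O$. The $m$ open nodes of $s^*$ have distinct new types, forming a set $D$.

**Step 2: demand many distinct types.** Draw $t=\lfloor8\ln|S|\rfloor+1$ types independently and uniformly from $D$. A tuple lacking more than $m/8$ types of $D$ has all the drawn types with probability at most $(7/8)^t<1/|S|$. So some draw excludes every such tuple. Demand that each type in this draw occur. The tuple $s^*$ survives.

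A node with type in $D$ is open. Thus each survivor has at most $m$ open nodes, with at least $7m/8$ distinct types among them. Its other nodes have unique types. Writing $c_\tau(s)$ for the number of nodes of type $\tau$, we get
$$\sum_\tau\max\{c_\tau(s)-1,0\}\le m/8\qquad\text{for all } s\in S.\tag{1}$$

**Step 3: demand rare repetitions.** While some type is repeated for at least one but at most half of the tuples in $S$, demand that it occur twice. This takes at most $\log_2|S|$ demands and preserves (1).

Let $O'$ be the set of types still repeated for some tuple. Each is repeated for more than half of $S$, so averaging (1) gives $|O'|\le m/4$. By (1) again, every tuple has at most $|O'|+m/8\le3m/8$ nodes with type in $O'$. Replace $O$ by $O'$. This ends the round.

After at most $L$ rounds we have $m\le1$, so no type is repeated. Finally, while some type occurs for at least one but at most half of the tuples, demand that it occur. Every remaining type then occurs for more than half of $S$, so there are at most $2n$ types.

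Throughout, $r\le kL$ and $\log_2|S|\le kL^2$, so there are $O(kL^3)$ demands. Choose $s\in S$ and append the one or two nodes witnessing each demand. Let $Q$ be the pattern of the resulting tuple. The pins of any realization of $Q$ meet all the demands, and so belong to $S$. ∎

### A.3 Proof of Theorem 7

The *record* of an edge consists of the types and features of its two endpoints. Suppose that pins in two $n$-node graphs give distinct types in each and yield the same set of records. If one graph is connected, all $n$ of its types appear in records, and matching equal types is an isomorphism.

Take $Q$ from Lemma 6, with $q$ positions, and put $K=q+2\lceil\log_2(2n^r)\rceil$. Every realization of $Q$ in $H$ gives distinct types. Otherwise, adding two nodes of equal type would produce a pattern with $q+2$ positions that is realized in $H$ but not in $G$.

Let $S$ be the set of pin tuples, in $G$ or in $H$, that extend to a realization of $Q$. Let $\mu(s)$ count the extensions. For a record $\rho$, with its endpoints ordered, let $c_\rho(s)$ count the ordered pairs of adjacent nodes that exhibit it. On $S$ this is $0$ or $1$.

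While some $c_\rho$ is nonconstant on the current set, keep the tuples with its rarer value. After $t\le\log_2(2n^r)$ steps, we reach a nonempty set $S'$ whose members have the same records. Its indicator on $S$ is a product $P$ of $t$ factors, each of the form $c_\rho$ or $1-c_\rho$.

Expanding $\sum_s\mu(s)P(s)$ gives a fixed linear combination of counts of patterns with at most $q+2t\le K$ positions. This sum is therefore the same for $G$ and $H$. It is positive for a graph exactly when $S'$ contains a tuple of that graph. So $S'$ contains tuples of both, and $G\cong H$. ∎

### A.4 Proof of Theorem 5: the first bound

The bound $O(\kappa kL^4)$ follows from Theorem 7 and the next lemma.

**Lemma 11 (Removing the weights).** *There is an absolute constant $C_1$ such that, if $G\sim_lH$ and $l\ge C_1\kappa KL$, every pattern with at most $K$ positions has equally many realizations in $G$ and $H$.*

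*Proof.* We first show that the polynomials $\pi$ of Definition 3 also work for $H$. Fix a pair of features. By Lemma 9, the sum of $y_{uv}\,\pi(y_{uv})^{4L}$ over ordered pairs with these features is the same in both graphs. In $G$ it is at most $n^24^{-4L}$. Every edge of $H$ has $y_{uv}\ge n^{-2}$, so
$$\pi(y_{uv})^{4L}\le n^44^{-4L}\le2^{-4L}.$$
Hence $|\pi(y_{uv})|\le1/2$ on the edges of both graphs.

The two graphs have at most $2n^K$ tuples of the relevant length. By Lemma 10, the indicator of a pattern is, on these tuples, a visible function times a polynomial of degree $e\le KL+1$ in the $A_f$. Expand the conditions that entries be distinct by inclusion–exclusion. The pattern count becomes a fixed linear combination of numbers of feature-preserving homomorphisms from graphs $F$ with at most $K$ nodes and $e$ edges. These numbers multiply over components, so we may assume that $F$ is connected.

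For each edge $f$ of $F$, put $z_f=\pi(y_f)$, using the polynomial for its features. Define
$$P_R=\prod_f(1-z_f)\sum_{\substack{j_f\ge0\\ \sum_f j_f\le R}}\ \prod_f z_f^{\,j_f}.$$
If an edge of $F$ is mapped to a non-edge, its $z_f$ equals $1$ and $P_R=0$. Otherwise the untruncated expression equals $1$, and
$$|P_R-1|\le(3/2)^e\,(2/3)^R\sum_{(j_f)}(3/4)^{\sum_f j_f}\le6^e(2/3)^R.$$
Choose $R=O(KL)$ to make this smaller than $n^{-K}/2$. The sum of $P_R$ over feature-preserving maps is then within less than $1/2$ of the homomorphism count.

As a polynomial in the $y_f$, $P_R$ has degree at most $\kappa(e+R)$ and is divisible by $\prod_fy_f$. Lemma 9 makes its sums over $G$ and $H$ equal. The two homomorphism counts are integers, so they are equal too. ∎

### A.5 Proof of Theorem 5: the second bound

Suppose that $G\sim_lH$ with $l\ge Ck^2L^{10}$, but $G\not\cong H$. We derive a contradiction.

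**Step 1: test adjacency at the price of a positive weight.** A *frame* is a connected graph $T$ on the positions of a tuple. If $G$ is bipartite, we require it to be a tree. Otherwise we require it to have exactly one cycle, of odd length. Put $Y_T=\prod_{f\in T}y_f$, and let $|T|$ be the number of edges.

**Lemma 12 (Clearing denominators).** *Let $T$ be a frame on at most $l$ positions. Let $P$ be a polynomial of degree at most $e$ in the $A_f$, with visible coefficients, and let $E\ge2e+1$ be an integer. On the tuples of $G$ and $H$, the function $PY_T^E$ agrees with a polynomial in the $y_f$ that has visible coefficients, has degree at most $E|T|$, and is divisible by $Y_T$.*

*Proof.* First consider tuples with $Y_T>0$, and fix positions $a\ne b$. Suppose that $T$ has an odd walk from $a$ to $b$. A shortest one, $f_1,\dots,f_{2j+1}$, uses each edge at most twice, because it lifts to a path in the bipartite double cover of $T$. The degrees telescope along it, giving
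$$A_{ab}=y_{ab}\,\frac{y_{f_2}y_{f_4}\cdots y_{f_{2j}}}{y_{f_1}y_{f_3}\cdots y_{f_{2j+1}}}.$$
If there is no such walk, then $T$ is a tree and $G$ is bipartite. Since $G\sim_lH$, neither graph has an odd closed walk of length at most $l$. So $A_{ab}=0$.

Substitute these expressions into $P$. Each term has total degree zero, and every $y_f$ with $f\in T$ has exponent at least $-2e$. Multiplying by $Y_T^E$ gives the required polynomial. On tuples with $Y_T=0$, both sides vanish. ∎

Consider a pattern with $q'$ positions whose adjacent pairs contain a frame. Apply Lemmas 10, 12 and 9 to its indicator. The resulting weighted count is positive exactly when the pattern is realized. For an absolute constant $C_2$, we conclude:

> $(\ast)$ If $l\ge C_2\,q'^2L$, such a pattern is realized in $G$ if and only if it is realized in $H$.

**Step 2: transfer Lemma 6 to $H$.** Take a realization in $G$ of the pattern of Lemma 6. At most one node has type zero, and adding it gives a dominating set. A dominating set of a connected graph becomes connected after adding at most two nodes per component. We may assume that it has at least two nodes.

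If the resulting subgraph is bipartite and $G$ is not, two-color the subgraph, and color each outside node opposite to one of its neighbors inside. Some edge of $G$ is monochromatic, and adding its endpoints creates an odd cycle.

Let $Q$ now denote the pattern of the enlarged tuple, with the same pins. It has $q=O(kL^3)$ positions, where $q\ge2$, and it still satisfies Lemma 6. Its adjacent pairs contain a frame $T$. Write $Y=Y_T$.

Let $s$ realize $Q$ in $H$. No node is at distance three or more from $s$. Otherwise, append the first three nodes after $s$ on a shortest path to such a node and apply $(\ast)$. This gives a realization in $G$ with two nodes of type zero, which is impossible.

Any two nodes of $H$ can therefore be appended to $s$, together with at most two connecting nodes, so that $(\ast)$ applies. It follows that the two nodes have distinct types, and that both types are among the at most $2n$ types of Lemma 6.

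Call a realization of $Q$ in $G$ or $H$ a *state*. There are $N\le2n^q$ states, and $n^{-2q}\le Y\le1$ on each. As observed in §A.3, a state of $G$ and a state of $H$ never have the same records.

**Step 3: the available statistics.** A *statistic of cost $c$* is a linear combination of functions
$$s\longmapsto\sum_{u_1,\dots,u_t}g(s,u)\prod_{f\in M}y_f.$$
Here $g$ is visible, and $M$ is a multigraph with at most $c$ edges in which every $u_i$ is joined by a path to a position of $Q$. Costs add under multiplication.

By Lemmas 10 and 12, for some $E_0=O(qL)$ the function $\mathbb 1_QY^{E_0}$ is a polynomial in the $y_f$ of degree $O(q^2L)$ that is divisible by $Y$. Multiplying a statistic by it makes all its multigraphs connected. So for every statistic $F$ of cost at most $l/4$, Lemma 9 gives
$$\sum_{\text{states of }G}Y^{E_0}F=\sum_{\text{states of }H}Y^{E_0}F.\tag{2}$$

Fix a record that occurs in some state. Its endpoint types $\tau,\tau'$ differ, so we may assume $\tau\ne0$. There is a position $a$ such that, in every state $s$, a node of type $\tau$ is adjacent to $s_a$. Indeed, either $\tau$ prescribes adjacency to a pin, or it prescribes equality with a pin, which has a neighbor in $T$. Define
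$$z(s)=\begin{cases}y_{s_au}\,y_{uv}=1/(d_{s_a}d_u^2d_v)&\text{if the record occurs, on nodes } u,v \text{ of types }\tau,\tau',\\ 0&\text{otherwise.}\end{cases}$$
Its nonzero values lie in $[n^{-4},1]$.

By Lemma 10, the indicators of $\tau$ and $\tau'$ have degree at most $L+1$ on the types that occur. Put $E=4L+5$. Apply Lemma 12 to the product of these two indicators and the indicator of the two features, using the frame $T$ extended by the path $a,u,v$. Multiply by $(y_{s_au}y_{uv})^{j-E}$ and sum over $u,v$. This shows that for every $j\ge E$, the function $Y^Ez^j$ agrees on states with a statistic of cost at most $qE+2j$. The function $Y^E$ is also a statistic, of cost at most $qE$.

Call a polynomial $f$ *admissible* if $f(z)-f(0)$ is divisible by $z^E$. For such $f$, the function $Y^Ef(z)$ agrees on states with a statistic of cost at most $qE+2\deg f$.

**Step 4: a decreasing potential.** Set
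$$B=\ln\!\big(4Nn^{4qE}\big),\qquad R=\lceil10^6B\rceil,\qquad \alpha=\frac1{8RL},\qquad \gamma=\frac{10^{-6}}L.$$
Then $R=O(qL^2)$, $R\ge64E$ and $2\alpha B\le\gamma/4$.

Give each state the weight $\mu(s)=Y(s)^{E_0}$. A *move* multiplies the weights by $(Y^Ef(z))^2$, for some record and some admissible $f$ of degree at most $R$. It costs $O(qL^2)$. As long as the weights are not all zero, define
$$Z=\sum_s\Big(\frac{\mu(s)}{\max\mu}\Big)^{\alpha}\in[1,N].$$
Let $\sigma$ be the probability distribution on states proportional to $\mu^\alpha$. Call a state *heavy* if its weight is at least $\max\mu/N$.

Suppose that $f(z)\ge1/2$ at some heavy state. After the move, the maximum weight is at least $e^{-B}$ times the old one. Since $Y\le1$,
$$Z_{\rm new}\le e^{\alpha B}\,\mathbb E_\sigma|f(z)|^{2\alpha}\;Z.\tag{3}$$

*Claim. If the states of $G$ and the states of $H$ have equal positive total weight, some move leaves the weights nonzero and gives $Z_{\rm new}\le e^{-\gamma/2}Z$.*

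Equality of the totals gives a heavy state in each graph. These two states have different records. Name them $s$ and $s'$ so that some record $\rho$ occurs in $s$ but not in $s'$.

*Case 1: some record of $s$ is absent with $\sigma$-probability at least $\gamma$.* Use the variable $z$ of that record and $f(z)=(z/z(s))^E$. This equals $1$ at $s$ and vanishes where the record is absent. Also $f^2\le n^{8E}\le e^B$ on all states. By (3),
$$Z_{\rm new}\le(1-\gamma)e^{2\alpha B}Z\le e^{-\gamma/2}Z.$$

*Case 2: every record of $s$ is absent with $\sigma$-probability less than $\gamma$.* Use the variable $z$ of $\rho$, and put $x=z/(16z(s))$. Thus $x(s)=1/16$, $x(s')=0$, and $0\le x\le n^4/16$.

A node of degree $d$ in the graph of $s$ contributes $d$ distinct records. By Markov's inequality, a state drawn from $\sigma$ lacks more than half of them with probability at most $2\gamma$. Outside this event, its node of the same type exists and has degree at least $d/2$. Apply this to $s_a$, $u$ and $v$, noting that $Q$ fixes the type of position $a$. We obtain
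$$\sigma(x>1)\le6\gamma.$$
Hence $x$ lies in one of the intervals $[0,1/32]$ and $[1/32,1]$ with probability at least $1/3$. Let
$$f_\theta(x)=\sum_{\theta R\le j\le R}\binom Rj x^j(1-x)^{R-j}.$$
For the first interval take $f=f_{3/64}$, and for the second take $f=1-f_{1/64}$. Both are admissible as polynomials in $z$, because $R/64\ge E$.

By Hoeffding's inequality, the first choice is at least $1/2$ at $s$. The second equals $1$ at $s'$. So (3) applies in either case, and we have three bounds.

- On the chosen interval, Hoeffding's inequality gives $0\le f\le e^{-R/2048}$. Hence $|f|^{2\alpha}\le e^{-1/(8192L)}\le1-60\gamma$.
- On the rest of $[0,1]$, we have $0\le f\le1$.
- For $x>1$, we have $|f|\le(2x-1)^R\le n^{4R}$. Hence $|f|^{2\alpha}\le n^{1/L}\le2$.

Therefore $\mathbb E_\sigma|f|^{2\alpha}\le1-20\gamma+6\gamma\le1-\gamma$, and (3) proves the claim.

Now make $\lfloor2\gamma^{-1}\ln N\rfloor+1=O(qL^2)$ moves. Their total cost is $O(q^2L^4)=O(k^2L^{10})$, which is at most $l/4$ when $C$ is large enough. So (2) supplies the hypothesis of the claim before every move. After the last move $Z<1$, which is impossible. Hence $G\cong H$. ∎

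### A.6 Proof of Theorem 8

Let $P$ be the Paley graph on $b$ nodes. It is connected and $(b-1)/2$-regular, and any two of its adjacency rows differ in $(b-1)/2$ or $(b+3)/2$ places. For a graph $X$, define $X\oplus P$ on $V(X)\times V(P)$ by
$$A_{(x,i),(x',i')}=A^X_{xx'}+A^P_{ii'}\pmod2.$$
Take $G=C_{2m}\oplus P$ and $H=2C_m\oplus P$, where $2C_m$ is two disjoint $m$-cycles. Call each set $V(X)\times\{i\}$ a *layer*.

Both graphs are regular of degree $m(b-1)+2$. If $i$ and $i'$ are adjacent in $P$, the edges between their layers form the bipartite complement of a 2-regular bipartite graph. This complement is connected, so $G$ and $H$ are connected.

**They are not isomorphic.** The neighborhoods of two nodes in one layer differ in $2b$ or $4b$ places, and $2b$ occurs. For nodes in different layers, they differ in at least $2m\cdot(b-3)/2>4b$ places. Thus $\delta(G)=2b=n/m$, and any isomorphism maps layers to layers. But a layer induces $C_{2m}$ in $G$ and $2C_m$ in $H$.

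**The locating number is small.** By the sampling argument of Remark 4, some set $I$ of $O(\log b)$ columns separates all rows of $P$. Take one full layer together with $\{x_0\}\times I$, for any fixed $x_0$. The adjacency of $(x,i)$ to the layer is row $x$ of $C_{2m}$ or its complement, which determines $x$. Its adjacency to $\{x_0\}\times I$ then determines $i$.

**Short walks agree.** Both $C_{2m}$ and $2C_m$ are double covers of $C_m$. Fix a sequence of at most $m-1$ nodes of $C_m$. It misses some node $c$. Deleting the two nodes above $c$ turns each cover into two paths, and the results are isomorphic by a map that preserves the projection to $C_m$.

Apply this map to first coordinates and keep second coordinates fixed. This gives a pattern-preserving bijection between the tuples of $G$ and those of $H$ above the fixed sequence. So the two graphs have equally many $(m-2)$-step walks with each anonymous experiment. All these walks have the same weight, because the graphs are regular of the same degree. Hence $G\sim_{m-2}H$. ∎
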